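\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\J}{\mathfrak{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{\bf Necessary and Sufficient Conditions for the Preservation of
Decreasing Residual Extropy, with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decreasing residual extropy is known to pass from $X$ to $Y$ when $Y$ is larger in the likelihood ratio order and the hazard rate ratio $\lambda_Y/\lambda_X$ increases. We replace these hypotheses by necessary and sufficient conditions on the distortion that links the two survival functions, assuming only that it is absolutely continuous and positive on $(0,1]$. The conditions are the hazard rate order, a test with the exponential distribution, and a tail condition. The last one cannot be dropped in general, but is not needed for coherent systems, order statistics or records. For a coherent system with i.i.d.\ components, the criterion reduces to positivity of the last signature entry and one polynomial inequality. Some systems meet it while violating both earlier hypotheses. Under stated tail and finiteness assumptions, we obtain corresponding characterizations for past extropy and for residual R\'enyi entropy of every positive order, including Shannon entropy.
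\end{abstract}

\noindent\textbf{Key Words:} Coherent systems; Distortions; Order statistics; Past extropy; Records; Residual extropy.

\section{Introduction}

Consider a lifetime $X$, that is, a nonnegative random variable (RV), with density $f$, distribution function $F$, survival function $S=1-F$ and hazard rate $\lambda=f/S$. Its uncertainty may be measured by the entropy $\HH(X)=-\E[\log f(X)]$ of Shannon \cite{shannon} or by the extropy $\J(X)=-\frac12\int_0^\infty f^2(x)\,dx$ of Lad \emph{et al.} \cite{lad}. When a unit is inspected at age $t$, the relevant quantity is the residual extropy of Qiu and Jia \cite{qiu} if the unit still works, and the past extropy if it has failed. They are
\[
\J(X;t)=-\frac{1}{2S^2(t)}\int_t^\infty f^2(x)\,dx,
\qquad
\widetilde{\J}(X;t)=-\frac{1}{2F^2(t)}\int_0^t f^2(x)\,dx,
\]
defined where the denominators are positive. Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense.

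\begin{definition}
The RV $X$ has decreasing residual extropy (DREX) if $\J(X;t)$ is finite and decreasing in $t$. It has increasing past extropy (IPEX) if $\widetilde{\J}(X;t)$ is finite and increasing in $t$.
\end{definition}

Several authors have asked when such a property passes from $X$ to another lifetime $Y$. The main theorem of Kayid \cite[Theorem 3.3]{kayid} says that DREX does so if
\begin{equation}\label{old}
X\le_{lr}Y\qquad\text{and}\qquad \lambda_Y(t)/\lambda_X(t)\ \text{is increasing}.
\end{equation}
That paper applies the theorem to order statistics, coherent systems and records, and proves a dual result for IPEX. As noted in \cite[Remark 3.1]{kayid}, an argument of Toomaj \emph{et al.} \cite{toomaj} permits the hazard rate order in \eqref{old} when $S_Y/S_X$ is bounded. Earlier preservation results of this kind are due to Asadi and Ebrahimi \cite{asadi} for Shannon entropy and to Li and Zhang \cite{li} for R\'enyi entropy; see also Kayal \cite{kayal}. These works give sufficient conditions. We are not aware of an earlier necessary and sufficient condition for any of these classes.

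The hypotheses \eqref{old} depend only on the distortion $q$ defined by $S_Y=q(S_X)$. The strongest theorem of this type is therefore a description of all $q$ that preserve DREX, and Theorem \ref{main} supplies it for absolutely continuous $q$ that are positive on $(0,1]$. The description is simplest when $S_Y/S_X$ is bounded or $\lambda_Y/\lambda_X$ stays away from zero in the right tail. In that case $q$ preserves DREX if and only if
\[
X\le_{hr}Y\qquad\text{and}\qquad q\ \text{turns the exponential distribution into a DREX distribution}.
\]
Neither hypothesis in \eqref{old} is necessary, even for coherent systems with i.i.d.\ components.

Section 2 fixes the notation. Section 3 proves the characterization and applies it to systems, order statistics and records. Section 4 treats past extropy, Section 5 treats R\'enyi and Shannon entropy, and Section 6 concludes.

\section{Preliminaries}

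We write $X\le_{lr}Y$ if $f_Y/f_X$ is increasing, and $X\le_{hr}Y$ if $S_Y/S_X$ is increasing. The first order implies the second \cite{shaked}. The letter $E$ denotes a standard exponential RV.

\subsection{Distortions}

In this paper a \emph{distortion} is an absolutely continuous increasing function $q:[0,1]\to[0,1]$ with $q(0)=0$, $q(1)=1$ and $q(u)>0$ for $u>0$. We denote by $X_q$ an RV with survival function $q(S)$; its density is $q'(S)f$. If $Y$ has the same right endpoint as $X$ and $f_Y$ vanishes wherever $f$ does, then $Y$ is of this form, with $q(u)=P(S(Y)\le u)$. Navarro \emph{et al.} \cite{navarro} used distortions to study the preservation of the classical aging classes.

\begin{definition}
A distortion $q$ \emph{preserves DREX} if $\J(X_q;t)$ is decreasing in $t$ for every DREX lifetime $X$.
\end{definition}

The value $-\infty$ is allowed here, as in \cite{kayid}. If it occurs at one age, it occurs at all earlier ages. So the requirement is that $X_q$ be DREX unless $\J(X_q;\cdot)\equiv-\infty$, and this exception cannot arise when $q'$ is bounded.

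Put $Z=E_q$. Its survival function and hazard rate are
\[
Q(x)=q(e^{-x}),\qquad r(x)=\frac{e^{-x}q'(e^{-x})}{q(e^{-x})}.
\]
Since $Q>0$, the function $r$ is integrable on bounded intervals. We call $q$ \emph{regular} if $q(u)/u$ is bounded on $(0,1]$, or if $r\ge\delta$ a.e.\ on some half-line $(x_1,\infty)$ for some $\delta>0$.

We measure age by the cumulative hazard $x=\Lambda(t)=-\log S(t)$, a logarithmic version of the quantile approach in \cite{nanda}. Let $\ell(x)=\lambda(\Lambda^{-1}(x))$, where $\Lambda^{-1}$ is the left-continuous inverse. Then $\ell>0$ a.e., and the hazard rate of $X_q$ is $r(\Lambda(t))\lambda(t)$. In particular,
\[
r\le1\ \text{a.e.}\iff q(u)/u\ \text{is decreasing}\iff X\le_{hr}X_q .
\]
Conversely, suppose that $\ell$ is positive and measurable, and that $1/\ell$ is integrable on bounded intervals. Then $\ell$ belongs in this way to the absolutely continuous lifetime
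\begin{equation}\label{construct}
X=\int_0^E\frac{ds}{\ell(s)}.
\end{equation}

As $\Lambda(X)$ is standard exponential, a change of variable gives, with $x=\Lambda(t)$,
\begin{align*}
-4\J(X;t)&=A(x):=2e^{2x}\int_x^\infty \ell(s)e^{-2s}\,ds,\\
-4\J(Z;x)&=B(x):=\frac{2}{Q^2(x)}\int_x^\infty r^2(s)Q^2(s)\,ds,\\
-4\J(X_q;t)&=C(x):=\frac{2}{Q^2(x)}\int_x^\infty \ell(s)r^2(s)Q^2(s)\,ds.
\end{align*}
When finite, these functions are locally absolutely continuous, with $A'=2(A-\ell)$, $B'=2r(B-r)$ and $C'=2r(C-r\ell)$ a.e. Hence, given finiteness,
\begin{equation}\label{criteria}
X,\ Z,\ X_q\ \text{are DREX if and only if}\quad
\ell\le A,\quad r\le B,\quad r\ell\le C\quad\text{a.e., respectively.}
\end{equation}
Note that $B(x)$ is the mean of $r$ under the probability density $2rQ^2/Q^2(x)$ on $(x,\infty)$.

We also use the functions
\[
M=e^{2x}Q^2,\qquad w=r^2M=q'(e^{-x})^2,\qquad G=e^{-2x}A,\qquad p=\ell/A .
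\]
The first two depend only on $q$, and the last two only on $X$. If $A$ is finite, then
\begin{equation}\label{basic}
M'=2(1-r)M,\qquad G'=-2pG,\qquad G(\infty)=0,\qquad
Q^2(x)C(x)=2\int_x^\infty pwG,
\end{equation}
and $X$ is DREX exactly when $p\le1$ a.e.

\subsection{Coherent systems}

Let $T$ be the lifetime of a coherent system whose $n$ components are i.i.d.\ copies of $X$. Its signature is given by $s_i=P(T=X_{i:n})$, where $X_{i:n}$ is the $i$-th order statistic. By the signature representation \cite{samaniego}, $T$ is distributed as $X_q$ for the reliability polynomial
\begin{equation}\label{signature}
q(u)=\sum_{i=1}^n s_i\sum_{k=0}^{i-1}\binom nk(1-u)^ku^{n-k}.
\end{equation}
Here $q'(0)=ns_n$ and $q'(1)=ns_1$. The number $q'(0)$ also counts the components that can keep the system working on their own. We say that the system preserves DREX if $q$ does.

\subsection{Order statistics and $k$-records}

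The distortion of $X_{i:n}$ has $q'(u)\propto u^{n-i}(1-u)^{i-1}$. The distortion of the $n$-th upper $k$-record value $U_{n(k)}$ has $q'(u)\propto u^{k-1}(-\log u)^{n-1}$; see \cite[Section 2]{kayid}. In both cases the formula $q(u)=\int_0^uq'$ leads to
\begin{equation}\label{mills}
\frac1{r(x)}=\int_0^\infty\Big(1+\frac s\xi\Big)^{\nu}h(s)\,ds .
\end{equation}
For $X_{i:n}$ we have $\xi=e^x-1$, $\nu=i-1$ and $h(s)=(1-s)^{n-i}\mathbf 1_{\{s<1\}}$. For $U_{n(k)}$ we have $\xi=x$, $\nu=n-1$ and $h(s)=e^{-ks}$.

\section{Results on Residual Extropy}

Our necessary conditions come from lifetimes that are exponential up to a chosen age and are shaped freely afterwards.

\begin{lemma}\label{test}
Suppose that $q$ preserves DREX, and let $x_0>0$. Let $p:(x_0,\infty)\to(0,1]$ be measurable, with $1/p$ integrable on bounded intervals and $\int_{x_0}^\infty p=\infty$. Put $G(x)=\exp(-2\int_{x_0}^xp)$. Then
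\[
M(x_0)\,r(x)\le 2\int_{x_0}^\infty pwG\qquad\text{for a.e. }x\in(0,x_0).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Set $p=1$ on $[0,x_0]$, extend $G$ by the same formula, and define $X$ by \eqref{construct} with $\ell=pe^{2x}G$. Since $G(\infty)=0$, this lifetime has $A=e^{2x}G\ge\ell$, so it is DREX. Thus $C$ is increasing, and it is finite because $C(x_0)$ is. On $(0,x_0)$ we have $\ell=e^{2x_0}$, and \eqref{criteria} gives $e^{2x_0}r\le C\le C(x_0)$ a.e.\ there. Multiply by $Q^2(x_0)$ and use \eqref{basic}.
\end{proof}

The tail of $q$ enters through the scalar equation
\begin{equation}\label{ode}
v'(x)=2\big(v(x)-w(x)\big)^+\qquad\text{for a.e. }x\ge0 .
\end{equation}
Its right side is $2$-Lipschitz in $v$ and vanishes at $v=0$. So each initial value determines one locally absolutely continuous solution on $[0,\infty)$. This solution is increasing, and $v(x)$ depends continuously on $v(0)$. Equations of this type are familiar from optimal stopping at the points of a Poisson process \cite{elfving}, and our sufficiency proof is a verification argument in the style of dynamic programming. No result from that theory is needed.

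\begin{theorem}\label{main}
A distortion $q$ preserves DREX if and only if the following three conditions hold:
\begin{itemize}
\item[\rm(C1)] $q(u)/u$ is decreasing, that is, $r\le1$ a.e.;
\item[\rm(C2)] the lifetime $Z$ with survival function $q(e^{-x})$ is DREX;
\item[\rm(C3)] every solution of \eqref{ode} with $0<v(0)<B(0)=-4\J(Z)$ is bounded.
\end{itemize}
In that case every DREX lifetime $X$ satisfies
\begin{equation}\label{product}
\J(X_q;t)\le-4\,\J(X;t)\,\J(Z;\Lambda(t)).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By (C1) and (C2), $r^2\le r\le B\le1$ a.e. The function $V=MB$ therefore satisfies $V\ge w$ a.e. It also satisfies $V'=2(V-w)$, so it is the solution of \eqref{ode} that starts at $B(0)$.

Let $X$ be DREX, so that $0<p\le1$ a.e. For any solution $v$ of \eqref{ode}, the inequality $(v-w)^+\ge p(v-w)$ gives
\[
(vG)'=2\big[(v-w)^+-pv\big]G\ge-2pwG .
\]
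Integrating and using \eqref{basic}, we obtain
\begin{equation}\label{verify}
v(x)G(x)\le Q^2(x)C(x)\qquad\text{whenever}\quad\lim_{y\to\infty}v(y)G(y)=0 .
\end{equation}
By (C3), this applies if $0<v(0)<B(0)$. Letting $v(0)\uparrow B(0)$ yields $VG\le Q^2C$. Since $VG=Q^2AB$, we have $C\ge AB$, which is \eqref{product}.

The function $\ell r^2Q^2\le A$ is integrable on bounded intervals, so $C$ is finite everywhere or nowhere. In the second case there is nothing more to prove. In the first, $C\ge AB\ge\ell r$ a.e., and $X_q$ is DREX by \eqref{criteria}.

\smallskip
\emph{Necessity of} (C1). Fix $x_0,\varepsilon>0$ and put $D=\{x>x_0:w(x)\le\varepsilon\}$. Let $p=1$ on $D$, and $p=1/(1+r)$ on the rest of $(x_0,\infty)$. Then $1/p\le1+r$ is integrable on bounded intervals.

We claim that $\int_{x_0}^\infty p=\infty$. Otherwise $D$ has finite measure and $K=\int_{x_0}^\infty(1+r)^{-1}$ is finite. The Cauchy--Schwarz inequality gives $\int_{x_0}^x(1+r)\ge(x-x_0)^2/K$, so $Q$ decays faster than every exponential. Hence $\int_0^\infty\sqrt w=\E[e^Z]<\infty$. But then $(x_0,\infty)\setminus D$ has finite measure as well, which is impossible.

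Take $G$ as in Lemma \ref{test}, so that $(MG)'=2(1-r-p)MG$. Outside $D$ we have $1-r-p=-pr^2$, and hence $2pwG=-(MG)'$. On $D$ we have $(MG)'\le0$ and $2pwG\le-\varepsilon G'$. In both cases $2pwG\le-(MG)'-\varepsilon G'$, and therefore
\begin{equation}\label{cost}
2\int_{x_0}^\infty pwG\le M(x_0)+\varepsilon .
\end{equation}
By the lemma, $r\le1+\varepsilon/M(x_0)$ a.e.\ on $(0,x_0)$. Now let $\varepsilon\downarrow0$ and then $x_0\to\infty$.

\smallskip
\emph{Necessity of} (C2). The choice $X=E$ shows that $B$ is increasing, and (C1) gives $B\le1<\infty$.

\smallskip
\emph{Necessity of} (C3). Suppose that $v$ is an unbounded solution with $0<v(0)<B(0)$. For $x_0,\varepsilon>0$, put
\[
p(x)=\frac{1}{1+\varepsilon^{-1}e^{x}\,(w(x)-v(x))^+},\qquad x>x_0 .
\]
By (C1), $w\le e^{2x}$ a.e., so $1/p$ is integrable on bounded intervals. Since $p=1$ wherever $v\ge w$, we have $v'\le2pv$. As $v$ is unbounded, this forces $\int_{x_0}^\infty p=\infty$. With $G\le1$ as in Lemma \ref{test}, checking the cases $v\ge w$ and $v<w$ gives
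\[
2pwG=-(vG)'+2p\,(w-v)^+G\le-(vG)'+2\varepsilon e^{-x}.
\]
The lemma now shows that $M(x_0)r\le v(x_0)+2\varepsilon$ a.e.\ on $(0,x_0)$. Let $\varepsilon\downarrow0$, and then let $x_0$ decrease to $x$ through the rationals. Since $M$ and $v$ are continuous, we get $Mr\le v$ a.e.

It follows that $w=Mr^2\le v$ a.e., so \eqref{ode} becomes linear: $(e^{-2x}v)'=-2r^2Q^2$. Thus $e^{-2x}v(x)\to v(0)-B(0)<0$, which contradicts $v>0$.
\end{proof}

For regular distortions the differential equation can be ignored.

\begin{theorem}\label{regular}
A regular distortion preserves DREX if and only if {\rm(C1)} and {\rm(C2)} hold.
\end{theorem}

\begin{proof}
Only sufficiency remains. Let $X$ be DREX; as before, we may assume that $C$ is finite. It is enough to show that $MG\to0$. Indeed, $V\le M$, so \eqref{verify} then applies to $v=V$ and gives $C\ge AB\ge\ell r$.

If $q(u)/u$ is bounded, so is $M$, and $MG\to0$. Suppose instead that $r\ge\delta$ a.e.\ on $(x_1,\infty)$. By (C1), $M$ is increasing. Hence, for $x>x_1$,
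\[
\delta^2M(x)G(x)=2\delta^2M(x)\int_x^\infty pG\le2\int_x^\infty pwG .
\]
The last expression is the tail of a convergent integral.
\end{proof}

In the notation of \cite{kayid}, with $Y_{12}$ the minimum of two independent copies of $Y$, the sufficiency part reads as follows.

\begin{corollary}\label{pair}
Let $Y=X_q$ with $q$ regular, and put $\eta=\lambda_Y/\lambda_X$. Suppose that $X\le_{hr}Y$ and that $\E[\eta(Y_{12})\mid Y_{12}>t]$ is increasing in $t$. If $X$ is DREX, then $\J(Y;t)$ is decreasing.
\end{corollary}

\begin{proof}
The conditional expectation equals $B(\Lambda(t))$, so the hypotheses are (C1) and (C2).
\end{proof}

\begin{remark}
If $\eta$ is increasing, then $q$ is regular and the conditional expectation is increasing. So Corollary \ref{pair} contains the criterion \eqref{old} and its hazard rate variant. Example \ref{system} shows that it is strictly stronger.
\end{remark}

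Without regularity, (C3) does not follow from the other two conditions.

\begin{example}\label{irregular}
Let $\sigma(x)=1/(1+\exp(e^x\sin x))$. Then $\sigma(1-\sigma)\le\exp(-e^x|\sin x|)$, and the integral of this bound over $[k\pi,(k+1)\pi]$ is at most $\pi e^{-k\pi}$. So we may define
\[
\beta(x)=\Big(1+2\int_x^\infty\sigma(1-\sigma)\Big)^{-1},\qquad r=\sigma\beta .
\]
We have $0<r\le1$, and $r\ge\beta(0)/2$ wherever $\sin x\le0$. Hence $Q(x)=\exp(-\int_0^xr)$ defines a distortion satisfying (C1). From $\beta'=2r(\beta-r)$ we get $(Q^2\beta)'=-2r^2Q^2$. Thus $B=\beta$, and (C2) holds.

On the set $I=\{x>0:\sin x\ge1/2\}$ we have $r\le\exp(-e^x/2)\le e^{-x}$, and so $w\le1$. It also follows that $M(x)=\exp(2\int_0^x(1-r))\to\infty$, whence $V\to\infty$. By continuous dependence, some solution with $0<v(0)<B(0)$ has $v(x_1)>1$ at some point $x_1$. Then $v'\ge2(v(x_1)-1)$ a.e.\ on $I\cap(x_1,\infty)$, so $v$ is unbounded. This distortion does not preserve DREX.
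\end{example}

We turn to coherent systems. Theorem 3.5 of \cite{kayid} requires both an increasing signature and an increasing hazard rate ratio. The exact condition is as follows.

\begin{theorem}\label{coherent}
A coherent system with i.i.d.\ components, signature $(s_1,\dots,s_n)$ and reliability polynomial $q$ preserves DREX if and only if $s_n>0$ and
\begin{equation}\label{poly}
u\,q(u)\,q'(u)\le2\int_0^u y\,q'(y)^2\,dy,\qquad 0\le u\le1 .
\end{equation}
\end{theorem}

\begin{proof}
The polynomial $q$ is regular. With $u=e^{-x}$, inequality \eqref{poly} says that $r\le B$, which is (C2). Let $\kappa\ge1$ be the order of the zero of $q$ at the origin. Then $r(x)\to\kappa$, and hence $B(x)\to\kappa$, as $x\to\infty$. Under (C2) we have $r\le B\le\kappa$, so (C1) holds exactly when $\kappa=1$. This means $q'(0)=ns_n>0$.
\end{proof}

\begin{corollary}\label{two}
If a coherent system with $n\ge2$ i.i.d.\ components preserves DREX, then at least two components can each keep it working alone. In particular, the parallel system is the only $k$-out-of-$n$ system that preserves DREX.
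\end{corollary}

\begin{proof}
The number of such components is $q'(0)$, which is positive by Theorem \ref{coherent}. If it were $1$, then (C1) would give $q(u)\le u$. However, the system would have a second minimal path set avoiding that component, so $q(u)>u$ on $(0,1)$. This is a contradiction. For the parallel system, \eqref{mills} shows that $r$ increases to $1$, so (C1) and (C2) hold.
\end{proof}

The positive statement about parallel systems is due to \cite{toomaj}. Failure for a series system of $15$ components was observed numerically in \cite[Example 3.1]{kayid}. The next system preserves DREX although it satisfies neither hypothesis in \eqref{old}.

\begin{example}\label{system}
For $q_0(u)=2u-u^2$, the right side of \eqref{poly} exceeds the left side by exactly $2u^3/3$. Suppose that a reliability polynomial $q$ satisfies
\begin{equation}\label{close}
|q'(u)-q_0'(u)|\le u/10,\qquad 0\le u\le1 .
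\end{equation}
Then $|q-q_0|\le u^2/20$. Since $q_0\le2u$ and $0\le q_0'\le2$, replacing $q_0$ by $q$ lowers the right side of \eqref{poly} by at most $4u^3/15$ and raises the left side by at most $61u^3/200$. As $4/15+61/200<2/3$ and $q'(0)=2$, the system preserves DREX.

Now let $T=\max(X_1,X_2,W)$, where $W$ is the $25$th smallest of $N$ further component lifetimes. Put $z=1-u$, $\pi_i=\binom Niz^iu^{N-i}$ and $P(z)=\sum_{i\ge25}\pi_i$. Then
\[
q(u)=1-z^2P(z),\qquad q'(u)-q_0'(u)=z^2P'(z)-2z(1-P(z)).
\]
The identities $zP'=25\pi_{25}$ and $z\pi_i/u=(i+1)\pi_{i+1}/(N-i)$ give
\[
0\le z^2P'\le\frac{650\,u}{N-25},\qquad 0\le2z(1-P)\le\frac{50\,u}{N-24}.
\]
So \eqref{close} holds, and the system preserves DREX, for all $N\ge6525$.

On the other hand,
\[
q''(u)=-2P+25\pi_{25}\Big(\frac{(N-25)z}{1-z}-28\Big).
\]
At $z=32/N$, the second term tends to $100e^{-32}32^{25}/25!>3$ as $N\to\infty$, while $2P\le2$. For large $N$, therefore, $q$ is not concave, so $X\le_{lr}T$ fails. Since $q'(e^{-x})=r\sqrt M$ and $M$ is increasing, $r$ is not increasing either. Hence $\lambda_T/\lambda_X$ is not increasing. Taking exponential components, we see that this system does not preserve the increasing failure rate property.
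\end{example}

We can also list all the implications among order statistics and among records. In (a) below, sufficiency also follows by iterating \cite[Theorem 3.4]{kayid}. Special cases of sufficiency in (b) are \cite[Theorems 3.6 and 3.7]{kayid}.

\begin{theorem}\label{order}
{\rm(a)} The implication ``$X_{i:n}$ is DREX $\Rightarrow$ $\J(X_{j:m};t)$ is decreasing'' holds for every absolutely continuous parent lifetime if and only if $j\ge i$ and $m-j\le n-i$.

{\rm(b)} The implication ``$U_{n(k)}$ is DREX $\Rightarrow$ $\J(U_{m(l)};t)$ is decreasing'' holds for every absolutely continuous parent lifetime if and only if $m\ge n$ and $l\le k$.
\end{theorem}

\begin{proof}
Use the subscripts $1$ and $2$ for the statistics in the hypothesis and in the conclusion. Both $q_1^{-1}$ and $q=q_2\circ q_1^{-1}$ are distortions. So the first statistic can have any absolutely continuous lifetime distribution, and the implication says that $q$ preserves DREX. Up to an increasing change of variable, the function $r$ of $q$ is $r_2/r_1$.

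By \eqref{mills}, $r_2/r_1$ is asymptotic to a positive multiple of $\xi^{\nu_2-\nu_1}$ as $\xi\to0$. As $\xi\to\infty$, it tends to $(m-j+1)/(n-i+1)$ in (a) and to $l/k$ in (b). Thus (C1) forces the stated inequalities.

Conversely, assume these inequalities. Differentiating \eqref{mills} gives
\[
\xi\,\frac{d\log r_\iota}{d\xi}=\nu_\iota\,\E\Big[\frac{R_\iota}{\xi+R_\iota}\Big],\qquad\iota=1,2,
\]
where $R_\iota$ has density proportional to $(1+s/\xi)^{\nu_\iota}h_\iota(s)$. Since $\nu_2\ge\nu_1$ and $h_2/h_1$ is increasing, $R_1\le_{lr}R_2$. Hence $r_2/r_1$ increases, and its limit is at most $1$. So $q$ is regular and satisfies (C1) and (C2).
\end{proof}

\section{Results on Past Extropy}

Let $X^q$ denote an RV with distribution function $q(F)$. We say that $q$ \emph{preserves IPEX} if $\widetilde\J(X^q;t)$ is increasing for every IPEX lifetime $X$. The ratio of the reversed hazard rates of $X^q$ and $X$ is $r(-\log F(t))$. The hypotheses of \cite[Theorem 4.1]{kayid} thus make $r$ increasing and at most $1$, and that theorem is covered by part (a) below.

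\begin{theorem}\label{past}
{\rm(a)} Every distortion that preserves DREX also preserves IPEX.

{\rm(b)} Suppose that $\delta\le r\le\delta'$ a.e.\ on some half-line, where $0<\delta\le\delta'<\infty$. Then $q$ preserves IPEX if and only if {\rm(C1)} and {\rm(C2)} hold.
\end{theorem}

\begin{proof}
(a) The definition of residual extropy makes sense for real-valued RVs, and the sufficiency proof of Theorem \ref{main} does not use nonnegativity. We have $\widetilde\J(X;t)=\J(-X;-t)$, and $-X^q$ is distributed as $(-X)_q$. So it suffices to apply that proof to $-X$.

(b) Sufficiency follows from (a) and Theorem \ref{regular}. Conversely, let $q$ preserve IPEX. If $W$ is a DREX lifetime bounded by a constant $L$, then $L-W$ is an IPEX lifetime, and so $\J(W_q;t)$ is decreasing. We may therefore use any test lifetime \eqref{construct} with $\int_0^\infty1/\ell<\infty$.

In Lemma \ref{test}, take $p=1/(1+r)$. Eventually $1/(1+\delta')\le p\le1/(1+\delta)$ a.e. Hence $\int_{x_0}^\infty p=\infty$, and $\ell=pe^{2x}G$ grows exponentially, so the test lifetime is bounded. As $2pwG=-(MG)'$, the proof of the lemma gives $r\le1$ a.e.\ on $(0,x_0)$. This proves (C1), and shows that $\delta\le1$.

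Next take $\ell=e^{\varepsilon x}$ with $0<\varepsilon<2\delta$. This lifetime is bounded and DREX. Its function $C$ is finite, because $Q^2(x)=O(e^{-2\delta x})$. By \eqref{criteria},
\[
r(x)\le\frac2{Q^2(x)}\int_x^\infty e^{\varepsilon(s-x)}r^2(s)Q^2(s)\,ds\qquad\text{a.e.}
\]
Letting $\varepsilon\downarrow0$ along a sequence gives $r\le B$ a.e., which is (C2).
\end{proof}

\begin{corollary}
Consider a coherent system with i.i.d.\ components and reliability polynomial $q$. Its lifetime is IPEX for every IPEX component distribution if and only if $s_1>0$ and $\widetilde q(u)=1-q(1-u)$ satisfies \eqref{poly}.
\end{corollary}

\begin{proof}
We have $F_T=\widetilde q(F)$ and $\widetilde q\,'(0)=ns_1$. The function $r$ of $\widetilde q$ has a positive finite limit, so Theorem \ref{past}(b) applies. Conclude as in Theorem \ref{coherent}.
\end{proof}

\section{Results on R\'enyi and Shannon Entropy}

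For $\alpha>0$, $\alpha\ne1$, the residual R\'enyi entropy and the residual Shannon entropy are
\[
\HH_\alpha(X;t)=\frac1{1-\alpha}\log\int_t^\infty\Big(\frac{f(x)}{S(t)}\Big)^\alpha dx,
\qquad
\HH_1(X;t)=1-\E[\log\lambda(X)\mid X>t].
\]
Let $\D_\alpha$ be the class of lifetimes for which $\HH_\alpha(X;0)$ is finite and $\HH_\alpha(X;t)$ is decreasing in $t$. Thus $\D_2$ is the DREX class. We say that $q$ \emph{preserves} $\D_\alpha$ if $X_q\in\D_\alpha$ whenever $X\in\D_\alpha$ and $\HH_\alpha(X_q;0)$ is finite.

\begin{theorem}\label{renyi}
Let $0<\alpha<\infty$, and let $q$ be a distortion for which $\HH_\alpha(Z;0)$ is finite. If $\alpha\ge1$, assume also that $q$ is regular. Then $q$ preserves $\D_\alpha$ if and only if $q(u)/u$ is decreasing and $Z\in\D_\alpha$.
\end{theorem}

\begin{proof}
The choice $X=E$ shows that $Z\in\D_\alpha$ is necessary. It remains to prove sufficiency, and the necessity of $r\le1$. For $\alpha\ne1$ we redefine
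\[
A=\alpha e^{\alpha x}\!\int_x^\infty\!\ell^{\alpha-1}e^{-\alpha s}ds,\qquad
B=\frac{\alpha}{Q^\alpha}\int_x^\infty\! r^\alpha Q^\alpha,\qquad
C=\frac{\alpha}{Q^\alpha}\int_x^\infty\!\ell^{\alpha-1}r^\alpha Q^\alpha .
\]
These are the values of $\alpha\exp((1-\alpha)\HH_\alpha)$ for $X$, $Z$ and $X_q$. Membership in $\D_\alpha$ means that the corresponding function increases if $\alpha>1$ and decreases if $\alpha<1$. The derivatives are
\[
A'=\alpha(A-\ell^{\alpha-1}),\qquad B'=\alpha(rB-r^\alpha),\qquad C'=\alpha(rC-r^\alpha\ell^{\alpha-1}).
\]
Put $M=e^{\alpha x}Q^\alpha$, $w=r^\alpha M$, $V=MB$, $G=e^{-\alpha x}A$ and $p=\ell^{\alpha-1}/A$. Then $G'=-\alpha pG$, $Q^\alpha C=\alpha\int_x^\infty pwG$, $VG=Q^\alpha AB$, and
\begin{equation}\label{identity}
(VG)'=-\alpha pwG+\alpha(1-p)(V-w)G .
\end{equation}

\emph{Case $\alpha>1$.} For sufficiency, note that $p\le1$ and $r^\alpha\le r^{\alpha-1}\le B\le1$. So the last term of \eqref{identity} is nonnegative. Also $VG\le MG\to0$: either $M$ is bounded, or $\delta^\alpha MG\le\alpha\int_x^\infty pwG$ for large $x$, as in Theorem \ref{regular}. Integrating \eqref{identity} gives $C\ge AB\ge(r\ell)^{\alpha-1}$, so $C'\ge0$.

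For necessity, fix $x_0,\varepsilon>0$ and let $D=\{x>x_0:w(x)\le\varepsilon\}$. Put $p=1$ on $[0,x_0]\cup D$. Elsewhere put $p=(r-1)/(r^\alpha-1)$, read as $1/\alpha$ when $r=1$. Then
\[
1\le1/p\le\alpha(1+r)^{\alpha-1}.
\]
Suppose that $\int_{x_0}^\infty p$ is finite. Then $D$ has finite measure and $\int_{x_0}^\infty(1+r)^{1-\alpha}<\infty$. By Jensen's inequality, the mean of $1+r$ over $(x_0,x)$ tends to infinity. Hence $\int_0^\infty w^{1/\alpha}=\E[e^Z]<\infty$, and the complement of $D$ has finite measure too. This is impossible, so $\int_{x_0}^\infty p=\infty$.

Let $G=\exp(-\alpha\int_{x_0}^xp)$ and $\ell^{\alpha-1}=pe^{\alpha x}G$. Since $1/\ell$ is at most a constant times $1+r$, formula \eqref{construct} defines a lifetime, and it lies in $\D_\alpha$. On $(x_0,\infty)\setminus D$ we have $1-r-p=-pr^\alpha$. As for \eqref{cost}, it follows that $\alpha pwG\le-(MG)'-\varepsilon G'$ on $(x_0,\infty)$, and so $Q^\alpha(x_0)C(x_0)\le M(x_0)+\varepsilon$. On $(0,x_0)$ we have $\ell^{\alpha-1}=e^{\alpha x_0}$, so $C(0)$ is finite because $B(0)$ is. Thus $C$ increases, and $e^{\alpha x_0}r^{\alpha-1}\le C(x_0)$ a.e.\ on $(0,x_0)$. This gives $r^{\alpha-1}\le1+\varepsilon/M(x_0)$ there, and hence $r\le1$ a.e.

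\smallskip
\emph{Case $\alpha<1$.} For sufficiency, note that $p\ge1$. Since $r^\alpha\ge r$, we also have $B\ge1\ge r^\alpha$. So the last term of \eqref{identity} is nonpositive. Integrating and using only $VG\ge0$, we get $C\le AB$. Hence $rC\le A\,rB\le\ell^{\alpha-1}r^\alpha$, and $C'\le0$.

For necessity, let $x_0>0$ be a Lebesgue point of both $r$ and $r^\alpha$, and let $0<\varepsilon<1$. Take $A$ continuous, equal to $1$ on $[0,x_0]$, equal to $\varepsilon$ on $[x_0+\varepsilon,\infty)$, and linear in between. Define $\ell$ by $\ell^{\alpha-1}=A-A'/\alpha$. Then $\ell$ lies between two positive constants. The lifetime \eqref{construct} has the prescribed function $A$, so it belongs to $\D_\alpha$, and its function $C$ is finite. Therefore $C$ decreases, and $rC(x_0)\le rC\le r^\alpha$ a.e.\ on $(0,x_0)$. As $\varepsilon\downarrow0$,
\[
C(x_0)=\frac1{Q^\alpha(x_0)}\int_{x_0}^\infty(\alpha A-A')\,r^\alpha Q^\alpha\longrightarrow r(x_0)^\alpha .
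\]
So $r(x)^{1-\alpha}r(x_0)^\alpha\le1$ for a.e.\ $x<x_0$. Since $x_0$ is a Lebesgue point, $r(x_0)\le1$.

\smallskip
\emph{Case $\alpha=1$.} With $0\log0=0$, the values of $1-\HH_1$ for $X$, $Z$ and $X_q$ are
\[
a=e^x\!\int_x^\infty\! e^{-s}\log\ell\,ds,\qquad
b=\frac1Q\int_x^\infty\! rQ\log r,\qquad
c=b+\frac1Q\int_x^\infty\! rQ\log\ell .
\]
The integrals converge absolutely when the three entropies are finite. Put $d=c-a-b$. Differentiation gives
\begin{equation}\label{shannonid}
a'=a-\log\ell,\qquad (Qd)'=(r-1)Qa',\qquad c'=b'+ra'+rd .
\end{equation}

For sufficiency, we have $a',b'\ge0$ and $r\le1$, so $Qd$ is decreasing. We claim that $Qa\to0$. This is clear if $e^xQ$ is bounded. If $r\ge\delta$ on a half-line, then, because $e^xQ$ increases, for large $x$ we have
\[
Q|a|\le\int_x^\infty Q|\log\ell|\le\frac1\delta\int_x^\infty rQ|\log\ell|\longrightarrow0 .
\]
It follows that $Qd\to0$. Hence $d\ge0$, and \eqref{shannonid} gives $c'\ge0$.

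For necessity, suppose that $\{r>1\}$ has positive measure. Choose $x_0$ with $Q(x_0)<1$ and a bounded set $D\subset\{r>1\}\cap(x_0,\infty)$ of positive measure. For $K>0$, put $a(x)=K\int_0^x\mathbf 1_D$ and $\log\ell=a-a'$. As $\log\ell$ is bounded, \eqref{construct} gives a lifetime in $\D_1$ for which $c$ is finite and $Qd\to0$. By \eqref{shannonid}, $c=b-K\gamma/Q$ on $[0,x_0]$, where $\gamma=\int_D(r-1)Q>0$. For large $K$ we get $c(x_0)<c(0)$, so $X_q\notin\D_1$.
\end{proof}

\begin{corollary}
For every $0<\alpha<\infty$, a coherent system with i.i.d.\ components preserves $\D_\alpha$ if and only if $s_n>0$ and its lifetime with exponential components lies in $\D_\alpha$.
\end{corollary}

\begin{proof}
The polynomial $q$ is regular. The density of $Z$ is at most a constant times $e^{-x}$, so $\HH_\alpha(Z;0)$ is finite. As in Theorem \ref{coherent}, $r\le1$ forces $s_n>0$. Conversely, let $s_n>0$ and $Z\in\D_\alpha$. Then $r\to1$, so $B\to1$ if $\alpha\ne1$ and $b\to0$ if $\alpha=1$. Monotonicity gives $r^{\alpha-1}\le B\le1$ if $\alpha>1$, $r^{\alpha-1}\ge B\ge1$ if $\alpha<1$, and $\log r\le b\le0$ if $\alpha=1$. In each case $r\le1$, and Theorem \ref{renyi} applies.
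\end{proof}

\section{Conclusion}

We have determined which absolutely continuous distortions, positive on $(0,1]$, preserve decreasing residual extropy. For regular distortions the answer consists of the hazard rate order and one test with the exponential distribution. This settles the preservation question for coherent systems with i.i.d.\ components, for pairs of order statistics and for pairs of upper $k$-records. The same two conditions govern past extropy and residual R\'enyi entropy under the assumptions of Theorems \ref{past} and \ref{renyi}. We have not determined the exact tail conditions outside those assumptions, and we have not treated components with different distributions.

\end{document}
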